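# An almost linear time online algorithm for lexicographic transportation with small supplies, and a subcubic algorithm for real supplies and distinct costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hochbaum and Woeginger [Operations Research Letters 24 (1999), 25–28] point out that exponential costs turn a bottleneck transportation problem into a linear one, at the price of very long numbers. Such costs encode a lexicographic sequence of objectives. We give two deterministic algorithms for these sequences.

The first algorithm is online. It receives linear objectives one at a time, and after each of them it reports exactly which connections no longer occur in any optimal plan. For polynomially bounded integer data, its total time is almost linear in the input size and its word length is logarithmic. In particular, the Dulmage–Mendelsohn decomposition of a bipartite graph can be maintained in almost linear total time under edge deletions that preserve the existence of a perfect matching.

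The second algorithm builds on the first. It solves the lexicographic bottleneck transportation problem with $\nu$ nodes, arbitrary real supplies and demands, and pairwise distinct costs in $O(\nu^{2.791})$ arithmetic operations.

**Keywords.** Transportation problem, lexicographic bottleneck, online algorithm, strongly polynomial algorithm.

## 1 Introduction

Consider $s$ sources with supplies $a_i$, $n$ destinations with demands $b_j$, and $m$ permitted connections, called *arcs*. Put $\nu=s+n$ and $A=\sum_i a_i>0$. The transportation plans form the polytope

$$
P=\Big\{x\ge 0:\ \sum_j x_{ij}=a_i \text{ for } 1\le i\le s,\quad \sum_i x_{ij}=b_j \text{ for } 1\le j\le n\Big\},
$$

which we assume to be non-empty. Given costs $c_{ij}$, the *bottleneck transportation problem* (BTP) minimizes the largest cost of an arc in use. The *lexicographic* version (LBTP) first minimizes the amount shipped at the highest cost value, then the amount shipped at the second highest value, and so on. Lexicographic bottleneck problems are treated by Burkard & Rendl [4] and by Sokkalingam & Aneja [15].

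Hochbaum & Woeginger [10] solve the BTP in $O(2^s n)$ time. They also consider the linear problem with costs $A^{c_{ij}}$, and set it aside because of its word length. For integer data and base $A+1$, that linear problem is the LBTP.

We study the following *online problem*, which contains the LBTP. Objective vectors $d^1,d^2,\ldots$ arrive one at a time, each as a list of its non-zero entries. They define the faces

$$
P_0=P,\qquad P_k=\operatorname{argmin}\{d^k\cdot x:\ x\in P_{k-1}\}.
$$

An arc is *usable* in $P_k$ if it is positive in some point of $P_k$. The usable arcs determine the face. Before seeing $d^{k+1}$, the algorithm must list the arcs that have ceased to be usable in $P_k$.

For polynomially bounded integers, one objective can be handled in almost linear time by the flow algorithms of Chen et al. [5] and van den Brand et al. [3], and in near-linear expected time by [16]. Repeating this costs order $m$ per objective, even if the objective involves a single arc. The same holds for the method of Régin [14], which updates the usable edges of a matching problem after a deletion.

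The closest earlier work is by van den Brand et al. [2]. In almost linear total time, they detect the first moment at which arc deletions destroy the last flow of a prescribed cost, and they maintain strongly connected components under deletions. We use their data structures and their idea of decreasing a barrier function by moving node potentials along cuts. Their threshold algorithm does not follow a sequence of exact optima. Indeed, maintaining the exact size of a maximum matching under deletions needs essentially cubic total time under the online matrix-vector conjecture (Dahlgaard [7]).

Now let the supplies be arbitrary reals. Dadush, Orlin, Sidford & Végh [6] decide feasibility in $\nu^{\omega+o(1)}$ operations, where $\omega<2.372$ is the exponent of matrix multiplication [1]. Binary search extends this bound to the BTP. In the LBTP, however, supplies and costs both range over unboundedly many scales. For square instances, the best bound we know comes from Orlin's minimum cost flow algorithm [12], and it is $O(\nu^3\log\nu)$.

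**Contribution of this note.** We prove two theorems.

- Let $N$ bound the size of the network plus the total length of the objectives. If all supplies, demands and coefficients are integers of absolute value $N^{O(1)}$, the online problem can be solved deterministically in total time $N^{1+o(1)}$ (Theorem 8). The main new ingredient is a recursive procedure that absorbs an objective locally. Its work, summed over all objectives, is bounded by a single barrier function.
- With real supplies and demands and pairwise distinct costs, the LBTP can be solved in $\nu^{2+\omega/3+o(1)}$ arithmetic operations (Theorem 13).

The second result is in the arithmetic model of strongly polynomial algorithms, and it does add and compare long cost numbers. We prove no subcubic bound for real supplies combined with tied costs.

**Organization of the note.** Section 2 collects the tools. Section 3 solves the online problem, and Section 4 deals with real supplies.

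## 2 Technical Preliminaries

For a node vector $\pi$ and an arc $e=(p,q)$, let $(\nabla\pi)_e=\pi_q-\pi_p$. The equations of $P$ read $\nabla^{T}x=b$, where $b$ equals $-a_i$ at source $i$ and $b_j$ at destination $j$. We write $\sigma\sim\sigma'$ if $\sigma-\sigma'=\nabla\pi$ for some $\pi$ on the arcs under consideration. In that case

$$
(x-x')\cdot\sigma=(x-x')\cdot\sigma'
$$

for any two plans $x,x'$ supported on these arcs.

In a graph $G$ with capacities $u$, let $\|\sigma\|_G=\sum_e u_e|\sigma_e|$. Let $\operatorname{cap}(X)$ be the capacity of the edges with exactly one end in $X$, regardless of direction.

**Lemma 1** (Gale [9]) *Let the node vector $g$ have sum zero. If $|g(X)|\le t\operatorname{cap}(X)$ for all node sets $X$, then $\nabla^Tf=g$ for some $f$ with $|f_e|\le tu_e$ for all $e$.* ∎

For a set $K$ of terminals and $Y\subset K$, let $\lambda_G(Y)$ be the least capacity of a cut separating $Y$ from $K\setminus Y$.

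**Lemma 2** *Consider connected undirected graphs with $O(N)$ edges and fixed-point data of $O(\log N)$ bits. There is an $\alpha=N^{o(1)}$, $\alpha\ge2$, for which the following deterministic tools exist.*

*(a) A **cut structure** [2, Definition 5.2 and Theorem 5.4] with parameter $0<\varepsilon<1$ stores a graph, a gradient $g$ of sum zero, and a node potential $y$. It supports inserting and deleting edges, moving gradient between two nodes, and reading an entry of $y$. It keeps an implicit node set $C$ and outputs $g(C)$ and a number $\bar u\ge\operatorname{cap}(C)$ with*

$$
\frac{g(C)}{\bar u}\ \le\ \frac1\alpha\,\min_X\frac{g(X)}{\operatorname{cap}(X)} .
$$

*A **toggle** adds $\eta\mathbf 1_C$ to $y$, for any given $0<\eta\le1/\bar u$. The structure also **reports** edges: over any period in which $e$ is present and is not reported, $u_e(\nabla y)_e$ changes by at most $2\varepsilon$. Time and number of reports are $N^{o(1)}/\varepsilon$ per operation, amortized.*

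*(b) A **sparsifier structure** [2, Theorem 1.10] stores a graph $G$ under edge insertions and deletions in amortized time $N^{o(1)}$. Given $K$, it returns in time $|K|N^{o(1)}$ a graph $J$ containing $K$ such that $\lambda_G(Y)\le\lambda_J(Y)\le\alpha\lambda_G(Y)$ for all $Y\subset K$.*

*(c) A minimum cost flow problem with $k$ arcs can be solved exactly, together with its dual, in time $kN^{o(1)}$ [3, 5].* ∎

The structures take time $N^{1+o(1)}$ to initialize. We restart them after every $N$ operations, keeping $y$ and reporting all edges, so the number of operations is not limited. Reading $y$ has no influence on the cuts that are chosen.

The next lemma replaces a sparse vector by an equivalent one of nearly minimum norm. The potential that achieves this may be dense, so it is stored implicitly.

**Lemma 3** *Let $G$ be stored in a sparsifier structure and in a cut structure with zero gradient. Let $H$ be a set of additional arcs with weights $u_e$ and values $p_e$, and put*

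$$
V_G(\pi)=\sum_{e\in H}u_e|p_e+(\nabla\pi)_e|+\|\nabla\pi\|_G .
$$

*One can compute a number $M$, and add a vector $\Delta$ to the potential of the cut structure, such that*

$$
V_G(\Delta)\le M\le\alpha^2\min_\pi V_G(\pi).
$$

*This takes $O(|H|+M)$ operations on the cut structure and further time $|H|N^{o(1)}$.*

**Proof.** If $H$ is empty, take $\Delta=0$ and $M=0$. Otherwise let $K$ consist of the ends of the arcs in $H$, and obtain $J$.

Given a potential $\pi$, sort $K$ by its values. Let $h_1,h_2,\ldots$ be the consecutive differences, and let $Y_i$ be the set of terminals above the $i$-th difference. Integration over the level sets of $\pi$ gives

$$
\|\nabla\pi\|_G\ge\sum_i h_i\lambda_G(Y_i).
$$

Conversely, add up indicator vectors of minimum cuts with coefficients $h_i$. The result agrees with $\pi$ on $K$ up to a constant, and it attains this bound. The same holds in $J$. Hence $\min V_J\le\alpha\min V_G$.

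Minimizing $V_J$ is the dual of a minimum cost circulation problem. Compute a minimizer $\pi$, with its $h_i$ and $Y_i$, and put $M=\alpha V_J(\pi)$.

In the cut structure, join the sorted terminals by a path of heavy edges. Each has capacity greater than $\alpha$ times the total capacity of $G$. For each $i$ in turn, remove the $i$-th heavy edge, and put gradient $-1$ on its upper end and $+1$ on its lower end. The minimum ratio is now $-1/\lambda_G(Y_i)$. Thus $g(C)=-1$ and $\bar u\le\alpha\lambda_G(Y_i)$. In particular $C$ cuts no heavy edge, and so $C\cap K=Y_i$.

Toggle by a total amount $h_i$, which needs $O(1+\alpha h_i\lambda_G(Y_i))$ toggles. Then restore the heavy edge and the zero gradient. After the last $i$, remove the heavy path.

The sum $\Delta$ of all toggles agrees with $\pi$ on $K$ up to a constant. Moreover,

$$
\|\nabla\Delta\|_G\le\alpha\sum_ih_i\lambda_G(Y_i)\le\alpha\|\nabla\pi\|_J .
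$$

The claims follow. ∎

## 3 The online algorithm

Let $N$ be a given upper bound on $\nu+m+\sum_k(1+|\operatorname{supp}d^k|)$. All data are integers of absolute value $N^{O(1)}$, and $W\ge1$ bounds the absolute values of the objective coefficients. We may assume that $N$ is large.

### The procedure

We use the parameters

$$
\beta=112\alpha^2,\qquad h=\Big\lceil\sqrt{\log N/\log\beta}\,\Big\rceil,\qquad D=K_0h,\qquad S=N^2,
$$

$$
\kappa=\frac1{2(D+1)^2\beta^{D+2}},\qquad \delta=\frac{\kappa}{8\alpha},\qquad \varepsilon=\frac{\delta}{10(D+1)} .
$$

Here $K_0$ is an integer constant with $N^{K_0-2}\ge4N^4AW$. Let $R$ be the least power of two with $R\ge\beta N^{1/h}$. The quantities $D$, $R$, $1/\kappa$ and $1/\varepsilon$ are all $N^{o(1)}$.

All arcs are initially *live*, and the algorithm *kills* them one by one. Arc vectors and the relation $\sim$ always refer to the live arcs. Each live arc has an implicitly stored number $z_e$, initially $0$. It also has an explicit weight $u_e$, initially $2A$, which approximates

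$$
w_e=\frac{1}{\max\{z_e,\ 1/(2A)\}} .
$$

We write $\|\sigma\|=\sum_eu_e|\sigma_e|$, with the sum over the live arcs.

The graph $G$ consists of the live arcs with capacities $u$, and of a hub joined to every node by an edge of capacity $\zeta=N^{-O(1)}$. The hub only serves to keep $G$ connected, and $\zeta$ is chosen sufficiently small. We keep $G$ in the following structures:

- one sparsifier structure;
- a cut structure $\mathcal C_*$ with gradient $g=b-\nabla^Tu$, which is zero at the hub;
- cut structures $\mathcal C_0,\ldots,\mathcal C_D$ with zero gradient.

Every live arc reported by one of them enters a queue $Q$.

**Center** repeats the following two steps.

1. Empty $Q$ by *refreshing* each live arc $e$ in it. If $z_e\ge S$, kill $e$. Otherwise, if $|u_e/w_e-1|>\varepsilon$, *reweight* $e$ so that $|u_e/w_e-1|\le\varepsilon/2$.
2. Consult $\mathcal C_*$. If $g(C)/\bar u>-\kappa/\alpha$, stop. Otherwise choose a power of two $\eta$ with $\varepsilon/2\le\eta\bar u\le\varepsilon$, toggle by $\eta$, and add $\eta\nabla\mathbf 1_C$ to $z$. This is a *cut step*.

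We run Center once at the start. An objective $d$ is then processed by a sequence of calls of the procedure Absorb, with parameters $\tau$ that are consecutive powers of two. The first is the largest power with $\tau\le1/(2AW)$, and the last is the least power with $\tau\ge N^4$. These calls have depth $0$.

A call $I$ has the following data, where $I'$ denotes its parent.

| | depth $0$ | positive depth |
|---|---|---|
| $\tau_I$ | $\tau$ | $\tau_{I'}/R$ |
| $p_I$ | $\tau d$ | $\sigma_{I'}/R$ |
| $\mu_I$ | $1$ | $M_{I'}/R$ |
| $H_I$ | live arcs in $\operatorname{supp}d$ | live arcs reweighted since $I'$ began |

**Absorb**, for a call $I$ of depth $j$, does the following.

1. Remove $H_I$ from $G$, apply Lemma 3 to $H_I$ and $p_I$ with the structure $\mathcal C_j$, and put $H_I$ back. If the result is $(M,\Delta_I)$, set $\sigma_I=p_I+\nabla\Delta_I$ and $M_I=M+\mu_I$. This step does not change $z$.
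2. *Examine* the arcs of $H_I$, the live arcs reported in step 1, and the live arcs in the parent's list $L_{I'}$, if there is a parent. Put them all into $Q$. Let $L_I$ list those with $u_e|\sigma_{I,e}|>4\varepsilon$.
3. If $M_I\le\varepsilon$, add $\sigma_I$ to $z$ and run Center. This addition is a *leaf step*. Otherwise execute $R$ child calls, one after the other.

We have $\sigma_I\sim\tau_Id$. Therefore the total change of $z$ during $I$ is also equivalent to $\tau_Id$.

To evaluate $\sigma_I$ and $z$ on an arc, we keep a second copy of each $\mathcal C_j$. It receives the same operations, but only when the current call of depth $j$ has ended, and its reports are ignored. Since the structures are deterministic, $\Delta_I$ is the difference between the potentials of the two copies while $I$ is running.

The contribution of $\nabla\Delta_I$ to $z$ has a known coefficient, namely the fraction of $\tau_I$ that leaf steps have applied so far. This coefficient is $1$ once $I$ has ended. The multiples of the objectives are recorded explicitly. Hence an entry of $\sigma_I$ or $z$ needs $O(D)$ potential queries.

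### The analysis

Fix $k\ge0$ and an integer plan $x^*\in P_k$. Consider the run up to some moment no later than the end of objective $k$. Until further notice, assume that the following holds up to this moment.

> (∗) No arc with $x^*_e>0$ has been killed. Whenever an objective $d^i$ arrived, the live arcs were exactly the usable arcs of $P_{i-1}$.

By the refresh rule, $u_e\ge1/(2S)$ on all live arcs. When Center stops, $|g(X)|\le\kappa\operatorname{cap}(X)$ holds in $G$. If no live arc crosses $X$, then $g(X)=0$, because $g=\nabla^T(x^*-u)$. Otherwise the hub edges contribute at most half of $\operatorname{cap}(X)$. Lemma 1 thus yields a plan $\hat x$ on the live arcs with

$$
|\hat x_e-u_e|\le2\kappa u_e . \tag{1}
$$

Every call begins and ends in such a *centered* state. We fix one plan $\hat x$ for each centered state.

Let $d=d^i$ be the current objective. Since $x^*\in P_i$, duality gives an integer vector $r\sim d$ with $0\le r_e\le N^{O(1)}$ and $r\cdot x^*=0$. The *gap* of a centered state is

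$$
\gamma=d\cdot(\hat x-x^*)=r\cdot\hat x\ \in\ [0,\,2AW].
$$

Let $\gamma_I$ and $\gamma'_I$ be the gaps at the beginning and at the end of a call $I$.

**Lemma 4** *At the beginning of every call, $\|\sigma_I\|\le M_I\le\beta(\tau_I\gamma_I+\mu_I)$. No call has depth greater than $D$.*

**Proof.** Put $B=4N^4AW$. By induction on the depth $j\le D$, we prove the inequalities together with

$$
M_I\le(j+2)\beta^{j+1}B/R^j . \tag{2}
$$

The part of $p_I$ outside $H_I$ has norm at most $\mu_I$. At depth $0$ it vanishes, and at positive depth these arcs have kept their weights since the parent began. Lemma 3 now gives $\|\sigma_I\|\le M_I$.

Choose $\pi$ with $p_I+\nabla\pi=\tau_Ir$ that vanishes at the hub and at one node of each component of the live arcs. Its entries are polynomially bounded, with an exponent that does not depend on $\zeta$. At positive depth this follows from (2) for the parent. So for small $\zeta$, the hub edges contribute at most $1/N$ to $V_G(\pi)$. Moreover $1/N\le\mu_I$, since a parent has $M_{I'}>\varepsilon$. By (1),

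$$
V_G(\pi)\le\tau_I\,u\cdot r+2\mu_I\le2\tau_I\gamma_I+2\mu_I .
$$

Hence $M_I\le3\alpha^2(\tau_I\gamma_I+\mu_I)$. Since $\tau_I\gamma_I\le B/R^j$, inequality (2) follows. For $j=D$ it gives $M_I\le(D+2)\beta N^{-2}\le\varepsilon$, so the call has no children. ∎

Thus every cut step and every leaf step changes $z$ by a vector of norm at most $\varepsilon$.

**Lemma 5** *At all times, every live arc satisfies $|u_e/w_e-1|\le\delta$ and $z_e\le2S$.*

**Proof.** We first claim that $u_e|\sigma_{I,e}|\le4\varepsilon$ for $e\notin L_I$ at the beginning of $I$. For an examined arc this is the definition of $L_I$. For any other arc, $p_I$ contributes at most $4\varepsilon/R$ by induction, and $\nabla\Delta_I$ contributes at most $2\varepsilon$.

Let $T$ be the time of a refresh of $e$, or the start of the run. We bound the change of $u_ez_e$ from $T$ until the next refresh. The last step before that refresh contributes at most $\varepsilon$. The earlier cut steps did not report $e$, and together they contribute at most $2\varepsilon$.

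Now consider an earlier leaf step. None of the calls leading to it that began after $T$ examined $e$, since an examined arc is refreshed right after the next leaf step. The step is a combination of the vectors $\nabla\Delta_I$ of these calls and of one further vector. This further vector is of one of two kinds.

- If all the calls leading to the step began after $T$, it is $d$. Then $d_e=0$.
- Otherwise it is $\sigma_{I_0}$, where $I_0$ is the deepest of these calls that began before $T$. A child of $I_0$ began after $T$ and did not examine $e$. Thus $e\notin L_{I_0}$, and $e$ has not been reweighted since $I_0$ began. So $u_e|\sigma_{I_0,e}|\le4\varepsilon$.

At most $D+1$ calls were running at time $T$, and each of their vectors is applied with total coefficient at most $1$. They contribute at most $4(D+1)\varepsilon$.

For each depth $j$, the contribution of the new vectors $\nabla\Delta_I$ is a convex combination of two of their partial sums. Since $\mathcal C_j$ did not report $e$, it is at most $2\varepsilon$.

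The total change is therefore at most $9(D+1)\varepsilon$. As $1/w_e$ is a $1$-Lipschitz function of $z_e$, the first assertion follows. The second follows from $z_e\le(1+\delta)/u_e$ and $u_e\ge(1-\varepsilon)/S$. ∎

In a centered state, (1) and Lemma 5 give $|\hat x_e/w_e-1|\le3\kappa$. Since $\hat x_e\le A$, we have $w_e<2A$. Therefore

$$
z_e>1/(2A)\qquad\text{and}\qquad|\hat x_ez_e-1|\le3\kappa . \tag{3}
$$

Let $\varphi(t)=\ln(2S/t)$ for $t\ge1/(2A)$, and continue $\varphi$ to the left by its tangent. Then $\varphi$ is convex and $\varphi'(z_e)=-w_e$. Define

$$
\Phi=\sum_{e\text{ live}}\big(\varphi(z_e)+x^*_ez_e\big).
$$

Each term is non-negative, because $z_e\le2S$ and $0\le x_e^*\le A$. The initial value is $\Phi_0=O(N\log N)$.

Let $\Lambda$ be the sum of $M_I$ over the leaf steps so far, and let $\Gamma$ be $\varepsilon$ times the number of cut steps so far. Let $\Lambda_I$ and $\Gamma_I$ be the parts of these sums that arise during a call $I$.

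**Lemma 6** *The increases of $\Phi$ add up to at most $3\kappa\Lambda$, and*

$$
\Phi+\frac{\kappa}{4\alpha}\Gamma\ \le\ \Phi_0+3\kappa\Lambda . \tag{4}
$$

*If a completed call $I$ takes the value $\Phi_I$ to $\Phi'_I$, then*

$$
\tau_I\gamma'_I\ \le\ \Phi_I-\Phi'_I+4\kappa(\Lambda_I+\Gamma_I). \tag{5}
$$

**Proof.** By convexity and Lemma 5, a step $\sigma$ changes $\Phi$ by at most $(x^*-u)\cdot\sigma+2\delta\|\sigma\|$. For a cut step, this is at most

$$
\eta g(C)+2\delta\varepsilon\le-\frac{\kappa\varepsilon}{4\alpha}.
$$

For a leaf step we have $(x^*-\hat x)\cdot\sigma_I=-\tau_I\gamma_I\le0$, so by (1) the change is at most $3\kappa M_I$. Killing an arc does not increase $\Phi$. This proves the first assertion and (4).

For (5), let $z$ and $z'$ be the vectors at the beginning and end of $I$, and let $\hat x$ be the plan at its end. Consider only the arcs that are live at the end, and put $\rho_e=z_e/z'_e$. Since $z'-z\sim\tau_Id$,

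$$
\Phi_I-\Phi'_I\ \ge\ x^*\cdot(z-z')-\sum_e\ln\rho_e
\ =\ \tau_I\gamma'_I+\sum_e\big(\hat x_ez'_e(\rho_e-1)-\ln\rho_e\big).
$$

By (3) and $\rho-1\ge\ln\rho$, each summand is at least $-3\kappa|\ln\rho_e|$. Finally, $|\ln\rho_e|=|\varphi(z_e)-\varphi(z'_e)|$. Adding up over the steps of $I$ and using Lemma 5 gives $\sum_e|\ln\rho_e|\le(1+2\delta)(\Lambda_I+\Gamma_I)$. ∎

Lemma 4 bounds the work of a call by the gap at its beginning, while (5) bounds the gap at its end. The two fit together because most calls begin where another call of the same depth has ended.

Let $Z_0=O(N\log N)$ be $\Phi_0$ plus the total number of calls of depth $0$.

**Lemma 7** *The sum of $M_I$ over all calls begun so far is at most $Z_0/\kappa$. Moreover, $\Phi\le4Z_0$ and $\Gamma\le16\alpha Z_0/\kappa$, and every completed call has $\tau_I\gamma'_I\le110\alpha Z_0$.*

**Proof.** Put $Z=Z_0+\kappa\Lambda$. The completed calls of any one depth occupy disjoint time intervals. The decreases of $\Phi$ add up to at most $\Phi_0+3\kappa\Lambda$. Summing (5) over these calls and applying (4) gives

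$$
\sum_I\tau_I\gamma'_I\le(1+16\alpha)(\Phi_0+3\kappa\Lambda)+4\kappa\Lambda\le55\alpha Z . \tag{6}
$$

Let $U_j$ be the sum of $\tau_I\gamma_I$ over the calls of depth $j$ that have begun. At depth $0$, the first call for an objective contributes at most $1$. Each further call contributes twice the term of its predecessor in (6). Hence $U_0\le111\alpha Z$.

At positive depth, a first child begins in the same state as its parent. Any other child begins where its preceding sibling ended. Hence

$$
U_j\le U_{j-1}/R+55\alpha Z\le111\alpha Z.
$$

Let $\Sigma_j$ be the sum of $M_I$ over the calls of depth $j$ that have begun. Lemma 4 gives $\Sigma_0\le\beta^2Z$ and $\Sigma_j\le\beta^2Z+\beta\Sigma_{j-1}$. Consequently

$$
\Lambda\le\sum_{j=0}^D\Sigma_j\le(D+1)^2\beta^{D+2}Z=\frac{Z}{2\kappa}.
$$

This implies $Z\le2Z_0$, and all claims follow from (4) and (6). ∎

We now prove (∗) by induction on time, for all choices of $k$ and $x^*$ simultaneously. When an arc $e$ is about to be killed,

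$$
x^*_eS\le\Phi\le4Z_0<S.
$$

Since $x^*_e$ is an integer, it is zero.

Next consider the end of objective $i$. We may take any vertex of $P_i$ as $x^*$, because the vertices are integral. So no usable arc of $P_i$ has been killed. The last call had $\tau_I\ge N^4$, and Lemma 7 gives $r\cdot\hat x\le N^{-3+o(1)}$. But $r$ is a non-negative integer vector, and $\hat x_e\ge1/(4N^2)$ on every live arc. Hence $r$ vanishes on the live arcs. Thus $\hat x\in P_i$, and all live arcs are usable. After the initial run of Center, the same conclusion follows from $\hat x\in P_0$. This proves (∗), and with it the correctness of the algorithm.

It remains to count the work.

- A call with children has $M_I>\varepsilon$. By Lemma 7, there are $N^{1+o(1)}$ calls and $N^{1+o(1)}$ cut steps.
- Before each reweighting of $e$, the value $u_ez_e$ has moved by at least $\varepsilon/2$ since the weight was last set. So there are at most $2(\Lambda+\Gamma)/\varepsilon$ reweightings.
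- Each reweighting puts an arc into at most $RD$ sets $H_I$. The sets $H_I$ of depth $0$ have total size $O(N\log N)$.
- A list $L_I$ has at most $M_I/(4\varepsilon)$ arcs, and it is read by $R$ children.

By Lemmas 2 and 3, the total time, including the handling of reports, is $N^{1+o(1)}$. All numbers are polynomially bounded. Since $R^D=N^{O(1)}$, the vectors $\sigma_I$ and $z$ are represented exactly with $O(\log N)$ bits per entry. We have proved the following.

**Theorem 8** *Let $N\ge\nu+m+\sum_k(1+|\operatorname{supp}d^k|)$ be given, and let all supplies, demands and objective coefficients be integers of absolute value $N^{O(1)}$. Then the usable arcs of $P_0,P_1,P_2,\ldots$ can be maintained online, by a deterministic algorithm with word length $O(\log N)$, in total time $N^{1+o(1)}$.* ∎

**Corollary 9** *Let a bipartite graph with $m$ edges and a perfect matching receive $O(m)$ online requests to delete an edge. A request is refused exactly if the edge lies in every perfect matching. One can decide all requests, and maintain the edges that lie in some perfect matching and the Dulmage–Mendelsohn blocks, in total time $m^{1+o(1)}$.*

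**Proof.** Use unit supplies and demands. For a requested edge, submit its unit vector as the objective. The edge stays usable exactly if it lies in every perfect matching, and in that case the face does not change. The blocks are the connected components of the usable edges, and they can be maintained by [11]. ∎

**Corollary 10** *The LBTP with integer supplies and demands bounded by $(\nu+m)^{O(1)}$ can be solved in time $(\nu+m)^{1+o(1)}$, with the costs accessed only through comparisons. The same holds for flows in an arbitrary network with polynomially bounded integer demands and arc bounds.*

**Proof.** Sort the costs, and submit the indicator vectors of the cost classes in decreasing order. Then compute any plan on the live arcs.

For a network, shift the lower bounds to zero. Replace each arc by a new destination whose demand is the capacity of the arc. This destination is served by the tail, which sends the flow, and by the head, which sends the unused capacity and has its supply raised by the capacity. ∎

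## 4 The algorithm for real supplies

Now let $b$ be real and let the costs be pairwise distinct. We follow Orlin's ideas of fixing arcs that must carry flow [12] and of working on a small network of important nodes [13]. Two ingredients make this faster here. Corollary 10 handles many demands of similar size, and Lemma 12 below computes all distances in subcubic time.

Add a directed cycle of $\nu$ artificial arcs through all nodes. Give the arcs distinct *ranks* $1,2,\ldots$ in the order of their costs, with the artificial arcs on top. Let the arc of rank $t$ have *length* $3^t$. The signed length of a simple cycle or path then has the sign with which its arc of highest rank is traversed. In particular, no simple cycle has signed length zero.

Decomposing the difference of two flows into cycles shows that the flow of minimum length is unique and lexicographically minimal. This flow $x^*$ avoids the artificial arcs and solves the LBTP. Its support is a forest.

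We maintain a set $F$ of arcs that are known to be positive in $x^*$. Let $\mathrm{LP}(F,b')$ be the problem of minimizing the length subject to $\nabla^Tx=b'$ and $x_e\ge0$ for $e\notin F$. Then $x^*$ also solves $\mathrm{LP}(F,b)$.

Let $G_F$ be the network together with the reversals of the arcs in $F$. A reversal has the same rank as its arc and the opposite length. The graph $G_F$ is strongly connected. It has no negative cycle, since it is contained in the residual graph of $x^*$. Hence $\mathrm{LP}(F,b')$ has an optimum whenever $b'$ has sum zero. As above, this optimum is unique, lexicographically minimal, and supported on a forest.

By a *component* we mean a connected component of the forest $F$, possibly a single node.

**Lemma 11** *If $x'$ solves $\mathrm{LP}(F,b')$, then every arc $e\notin F$ satisfies*

$$
|x'_e-x^*_e|\le\sum_X|b'(X)-b(X)|,
$$

*where $X$ ranges over the components.*

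**Proof.** Contract the components, and decompose $x^*-x'$ into paths and cycles that agree with it in sign. A cycle would extend through $F$ to a simple cycle of the network. A small multiple of this cycle could be added to $x'$, and also subtracted from $x^*$. Its signed length would therefore be zero, which is impossible. So there are only paths, and their total value is at most the stated sum. ∎

The $(\max,\min)$ product of two $\nu\times\nu$ matrices, and all bottleneck path values in a digraph on $\nu$ nodes, can be computed in $\nu^{(3+\omega)/2+o(1)}$ time (Duan & Pettie [8]).

**Lemma 12** *All distances in $G_F$ can be computed in $\nu^{(3+\omega)/2+o(1)}$ operations. Afterwards, a shortest path between any two nodes can be listed in $O(\nu)$ time.*

**Proof.** Let $\ell(v,v')$ be the minimum, over all paths from $v$ to $v'$ in $G_F$, of the highest rank on the path. Put $\ell(v,v)=0$. Call an arc $(p,q)\in F$ of rank $t$ *admissible* for a pair $v\ne v'$ if

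$$
\ell(v,q)<t\qquad\text{and}\qquad\ell(p,v')<t .
$$

We claim that the top arc of every shortest simple path from $v$ to $v'$ is the reversal of the admissible arc of highest rank. If no arc is admissible, it is the forward arc of rank $\ell(v,v')$.

If the top arc of a simple path from $v$ to $v'$ is a reversal, then the underlying arc is admissible. So if no arc is admissible, every such path has a forward top arc. A path whose forward top arc has rank $t$ has length strictly between $3^t/2$ and $3^{t+1}/2$. The claim follows in this case.

Otherwise, let $(p,q)$ be the admissible arc of highest rank $t$. Take simple paths from $v$ to $q$ and from $p$ to $v'$ with ranks below $t$. They are node-disjoint. If they were not, $p$ would reach $q$ by arcs of rank below $t$, and the reversal $(q,p)$ would close a negative cycle. Joining the two paths by $(q,p)$ gives a simple path of length less than $-3^t/2$. Every simple path that short has a reversed top arc of rank at least $t$. By the choice of $t$, this arc is $(q,p)$. The claim is proved.

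Compute $\ell$ by [8]. The highest admissible ranks for all pairs form one $(\max,\min)$ product, with the inner index ranging over $F$. For an arc $(p,q)$ of rank $t$, the first matrix has entry $t$ in row $v$ if $\ell(v,q)<t$. The second has entry $t$ in column $v'$ if $\ell(p,v')<t$. All other entries are zero.

Removing the top arc from a shortest path leaves two shortest paths that are empty or have lower top ranks. If we process the pairs in order of their top ranks, each distance takes two additions. The same recursion lists a path. ∎

The algorithm starts with $F=\emptyset$ and repeatedly uses the following *fixing step* with tolerance $\theta$. Take a vector $b'$ of sum zero with

$$
\sum_X|b'(X)-b(X)|\le2\nu\theta,
$$

solve $\mathrm{LP}(F,b')$, and add to $F$ every arc with $x'_e>2\nu\theta$. By Lemma 11, the added arcs are positive in $x^*$, and every arc that remains outside $F$ has $x^*_e\le4\nu\theta$. Since $x^*$ has fewer than $\nu$ positive arcs, every new component satisfies

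$$
|b(X)|\le4\nu^2\theta . \tag{7}
$$

Fix an integer $k$ with $2\le k\le\nu$. At the beginning of a round, let $\theta$ be the $k$-th largest of the values $|b(X)|$, or $0$ if there are fewer than $k$ components. The round has two steps.

**Step 1.** Choose $k$ components with the largest values $|b(X)|$, or all components if there are fewer. Place the amount $b(X)$ at one node of each chosen component, and adjust one of these amounts to make the sum zero. This vector $b'$ is valid for tolerance $\theta$.

The problem $\mathrm{LP}(F,b')$ is a transportation problem among at most $k$ nodes, with the distances in $G_F$ as costs. Compute the distances by Lemma 12, and find a basic optimal solution in $O(k^3\log k)$ operations by [12]. Send its fewer than $k$ shipments along shortest paths, and carry out the fixing step.

If $\theta=0$, Lemma 11 shows that $x^*$ is now known on all arcs outside the old forest $F$. Flow conservation determines the remaining values, and we stop.

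**Step 2.** Let $\theta'=\theta/2^i$, where $2^i$ is the least power of two greater than $4\nu^2$. For each current component $X$, round $b(X)$ down to a multiple of $\theta'$ and place the result at one node of $X$. Again adjust one amount to make the sum zero. This vector $b'$ is valid for tolerance $\theta'$.

By (7), the entries of $b'/\theta'$ are integers of absolute value $O(\nu^4)$. Each rounding therefore takes $O(\log\nu)$ operations by binary search. The optimum of $\mathrm{LP}(F,b')$ is supported on a forest, so we may impose the bounds $|x_e|\le\sum_v|b'_v|$. After division by $\theta'$, Corollary 10 finds this optimum in time $\nu^{2+o(1)}$. Carry out the fixing step.

After Step 2, every component has $|b(X)|\le4\nu^2\theta'<\theta$. Thus each of the $k$ components chosen in Step 1 has been merged with another, and the number of components has dropped by at least $k/2$. There are $O(\nu/k)$ rounds, and the total number of operations is

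$$
O(\nu/k)\cdot\Big(\nu^{(3+\omega)/2+o(1)}+k^3\log k\Big).
$$

The choice $k=\lceil\nu^{(3+\omega)/6}\rceil$ balances the two terms. For rational input, all numbers stay of polynomial length: the distances have $O(\nu^2)$ bits, and each round forms its demands afresh from subset sums of $b$. This gives our second theorem.

**Theorem 13** *The lexicographic bottleneck transportation problem with $\nu$ nodes, arbitrary real supplies and demands, and pairwise distinct costs can be solved by a deterministic strongly polynomial algorithm in $\nu^{2+\omega/3+o(1)}=O(\nu^{2.791})$ arithmetic operations and comparisons.* ∎
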